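# Linear programming over polyhedra whose minimal recession-compatible subset has small dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal recession-compatible subset of a polyhedron containing no line is the union of its bounded faces. Suppose that the polyhedron is given by $m$ inequalities, that this subset has dimension $d\ge1$, and that a linear objective is bounded below. If the system is nondegenerate, we show that a randomized simplex algorithm, which may return to vertices it has stored, reaches an optimum from any given vertex in an expected number of $m^{O(\sqrt d)}$ pivots. Without assuming nondegeneracy, we show that every vertex is joined to an optimum by a monotone edge path of length at most $m^{\log_2 d+O(\log\log(d+3))}$. Neither bound involves the ambient dimension. Both hold, more generally, whenever the polyhedron has at most $m^d$ vertices, even if it is bounded.

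**Keywords** Recession-compatible subset · Bounded face · Simplex method · Diameter of polyhedra

## 1 Introduction

Let

$$A=\{x\in\mathbb R^n:\langle a_i,x\rangle\ge b_i,\ i=1,\dots,m\}\tag{1}$$

be a full-dimensional polyhedron containing no line, with recession cone $A_\infty$. He and Sun [6] call a subset $B$ of $A$ *recession-compatible* if $A=B+A_\infty$. They proved, for closed convex sets containing no line, that the Pareto set

$$A_p=\{x\in A:A\cap(x-A_\infty)=\{x\}\}$$

is recession-compatible and lies in every other recession-compatible subset. They used this to reduce a question about $A$, the existence of a global error bound, to a question about the smaller set $A_p$.

Linear programming admits the same reduction. A linear function that is bounded below on $A$ attains its minimum on $A_p$, and the simplex method never leaves $A_p$. The number

$$d:=\dim A_p$$

can be far smaller than $n$. However, $A_p$ is in general not convex and may span $\mathbb R^n$, so results on linear programs in $d$ variables do not apply to it.

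The two classical bounds for the simplex method are stated in terms of $n$. Kalai [7,8] and Matoušek, Sharir and Welzl [12] gave randomized pivoting algorithms with $\exp(O(\sqrt{n\log m}))$ expected steps, up to polynomial factors. Kalai and Kleitman [9] proved that the diameter is at most $m^{\log_2n+2}$, and their argument also gives monotone paths [8]. This suggests the following question.

– **Question.** *Do bounds of these two kinds hold with the dimension of the minimal recession-compatible subset in place of the ambient dimension?*

We show that they do, assuming nondegeneracy for the first. Let $d\ge1$, and let the objective be bounded below on $A$.

(A) If (1) is nondegenerate, a randomized simplex algorithm reaches an optimum from any given vertex in an expected number of $m^{O(\sqrt d)}$ pivots. Like the algorithm of [7], it may return to vertices found earlier.

(B) Whether or not (1) is nondegenerate, every vertex is joined to an optimum by a monotone edge path of length at most $m^{\log_2d+O(\log\log(d+3))}$.

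The dimension $d$ enters only through the theorem of Eppstein and Löffler [3] that the number $V$ of vertices is at most $m^d$. Our main theorems are bounds in terms of $V$, and they apply to polytopes as well. In particular, every nondegenerate linear program with a finite optimum is solved, from a given vertex, in

$$m^{O(1)}\exp\big(O(\sqrt{\log m\,\log V})\big)\tag{2}$$

expected pivots. Apart from a polynomial in $m$, this is smaller than any fixed positive power of $V$.

In the literature known to us, the only bound in terms of $d$ for either problem is the vertex count $m^d$. Classical pivot rules can need $m^{\Omega(d)}$ steps for fixed $d$ [10]. In terms of $V$, Gärtner and Kaibel [4] proved the bound $O(V/\sqrt n)$ for the random edge rule on simple polytopes. The bounds in terms of $n$ have been sharpened by Hansen and Zwick [5], Todd [14], and Liu, Ge and Ye [11]; see [1] for diameter bounds under other structural assumptions. For $m=2n$ the bounds of [5,11,14] have the form $\exp(O(\sqrt n))$ and $m^{O(\log n)}$. In that case (A) improves on the first when $d=o(n/\log^2n)$, and (B) improves on the second when $d=n^{o(1)}$. We do not improve the worst case over all $n$-dimensional polytopes, and we do not optimize the constants.

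Both proofs use the scheme of [7–9]: explore until many facets have been met, optimize over one of them, and discard the facets that lie above the point reached. We measure size by $m-n$, as in [14], and our use of random sets of constraints is in the spirit of Clarkson [2]. The new point is that passing to a face is paid for by the vertices it removes, instead of by the dimension it removes. The difficulty is that a facet may contain almost all the vertices.

Section 2 collects notation and known facts. Section 3 describes the algorithm and proves (A). Section 4 applies the same counting principle, with weights that account for degeneracy, to prove (B).

## 2 Notation and basic facts

We put $r:=m-n$ and assume $n\ge1$ and $r\ge1$, since otherwise $A$ has only one vertex. For $x\in A$ and a set $S$ of indices, let

$$I(x):=\{i:\langle a_i,x\rangle=b_i\},\qquad F(S):=\{x\in A:S\subset I(x)\}.$$

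Every nonempty face of $A$ has the form $F(S)$. The system (1) is *nondegenerate* if $|I(v)|=n$ for every vertex $v$. All constants implied by $O(\cdot)$ are absolute.

**Lemma 1** *The set $A_p$ is the union of the bounded faces of $A$.*

*Proof* Let $x\in A$, and let $G$ be the face having $x$ in its relative interior. If $G$ is unbounded, it has a recession direction $z\ne0$, and $x-\varepsilon z\in G$ for small $\varepsilon>0$. Hence $x\notin A_p$. Conversely, suppose that $x-z\in A$ with $0\ne z\in A_\infty$. For every $t>0$, the point $x$ lies strictly between $x-z$ and $x+tz$. Hence $x+tz\in G$, and $G$ is unbounded. □

The following examples have $m=2n$ and are nondegenerate, with $d$ as small as we please.

*Example 1* Consider $\{(t,y)\in\mathbb R\times\mathbb R^{k-1}:0\le t\le k,\ y_i\ge|t-i|\text{ for all }i\}$. Its Pareto set is the polygonal line $y_i=|t-i|$. The product $A$ of $d$ copies has $n=dk$, $\dim A_p=d$ and $V=(k+1)^d$. The vertex with all $t=0$ and the vertex with all $t=k$ lie in no common proper face.

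*Example 2* ([3]) For $1\le d<n$, let $A=\{y\in\mathbb R^n:0\le(d+\frac12)y_i\le1+\sum_ly_l\text{ for all }i\}$. This is a projective image of the part of $[0,1]^n$ on which the coordinate sum is less than $d+\frac12$. Here $A_p$ consists of $\binom nd$ combinatorial $d$-cubes meeting at the origin.

**Lemma 2** ([3, Theorem 3]) *If the largest dimension of a bounded face of $A$ is $d<n$, then $V\le\binom md-\binom nd+1$.*

Since always $V\le\binom mn$, Lemmas 1 and 2 give

$$V\le m^d\qquad\text{for } d=\dim A_p.\tag{3}$$

Let $\langle c,\cdot\rangle$ be bounded below on $A$. We break ties lexicographically, that is, we work with

$$f(x):=\langle c,x\rangle+\varepsilon\sum_{i=1}^m\langle a_i,x\rangle+\varepsilon^2x_1+\dots+\varepsilon^{n+1}x_n$$

for sufficiently small $\varepsilon>0$. This function is positive on $A_\infty\setminus\{0\}$, takes distinct values at distinct vertices, and preserves all strict comparisons between vertices made by $c$. The words *lower* and *higher* refer to $f$. An edge path is *descending* if $f$ decreases along it. The original objective is nonincreasing on such a path, and the lowest vertex of $A$ is optimal for it.

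**Lemma 3** (see [13])

(i) *On each nonempty face $G$, the function $f$ attains its minimum at a unique vertex $o(G)$. Every other vertex of $G$ is joined by an edge of $G$ to a lower vertex.*

(ii) *Every vertex $v$ has $|I(v)|\ge n$, and $I(v)\not\subset I(w)$ for distinct vertices $v,w$. If* (1) *is nondegenerate, adjacent vertices have exactly $n-1$ active indices in common.*

## 3 Pivoting in the minimal recession-compatible subset

Throughout this section, (1) is nondegenerate and $q\ge16$ is an integer. A *pivot in* a face $G$ is a move from a vertex to a lower neighbour in $G$, selected by any fixed rule.

We define a recursive procedure $\mathrm{Solve}(S,v)$. Its input is a vertex $v$ and a set $S\subset I(v)$, and its output is $o(F(S))$. Each call keeps its own set $H$, the union of the sets $I(x)$ over all vertices $x$ visited so far by the call or its subcalls. Initially $H=I(v)$. The call *stores* $v$ and every vertex whose visit enlarges $H$. Thus each index of $H$ is active at some stored vertex.

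**Procedure** $\mathrm{Solve}(S,v)$

If $v=o(F(S))$, return $v$. Otherwise pivot from $v$ in $F(S)$, so that $|H|=n+1$.

For $j=1,2,4,\dots$, *stage $j$* begins at the moment when $|H|$ becomes $n+j$. It consists of three steps.

(a) Put each index of $H$ into a set $R$, independently, with probability $1/(qj)$. If some stored vertex $u$ satisfies $R\subset I(u)$, choose one. Otherwise reset $R:=\emptyset$ and take $u:=v$.

(b) Compute $w:=\mathrm{Solve}(S\cup R,u)$.

(c) If $w=o(F(S))$, return $w$. Otherwise pivot from $w$ in $F(S)$ to a vertex $w'$, and return $\mathrm{Solve}(S,w')$.

As soon as a pivot raises $|H|$ to $n+2j$, stage $j$ is abandoned, together with its pending subcalls, and stage $2j$ begins. If one pivot would begin a stage in several pending calls, the outermost of them takes precedence.

All vertices visited by $\mathrm{Solve}(S,v)$ lie in $F(S)$, and none is higher than $v$. Every pivot starts at a vertex already visited, so by Lemma 3(ii) it adds at most one index to $H$. If the call returns, it returns $o(F(S))$.

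For an integer $k\ge0$, let $\tau(S,v,k)$ be the number of pivots of $\mathrm{Solve}(S,v)$, including those of its subcalls, after which $|H|\le n+k$. Let $V(S,v)$ be the number of vertices of $F(S)$ that are not higher than $v$. Put

$$L:=4q^2,\qquad g(0):=0,\qquad g(k):=L^{\lfloor\log_2k\rfloor+1}k^q\quad(k\ge1).$$

Then, for $k\ge1$,

$$g(k')\le(k'/k)^q\,g(k)\qquad(0\le k'\le k).\tag{4}$$

**Proposition 1** *For all $S$, $v$ and $k$,*

$$\mathbb E\,\tau(S,v,k)\le g(k)\,V(S,v)^{8/q}.$$

*Proof* Put $\beta:=8/q\le\frac12$. By monotone convergence, it suffices to prove the bound for $\mathbb E\min\{\tau(S,v,k),t\}$ for every integer $t\ge0$. We use induction on $t$, simultaneously for all $S$, $v$ and $k$. There is nothing to prove if $t=0$, $k=0$ or $v=o(F(S))$.

In the remaining case, stop the call after $t$ pivots. Its first pivot precedes every subcall, so each subcall makes at most $t-1$ pivots. Until it is abandoned, a subcall behaves as a separate call with fresh random choices. The induction hypothesis therefore applies to it, conditionally on everything that precedes it. Let $Q$ be the set of vertices of $F(S)$ that are not higher than $v$, and let $N:=|Q|$.

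Fix a stage $j$ and an integer $\kappa$ with $j\le\kappa<2j$. Say that a pivot of stage $j$ is *counted* if $|H|\le n+\kappa$ after it. We claim that, conditionally on the history up to the beginning of the stage,

$$\mathbb E(\text{number of counted pivots})\le1+(1-q^{-2})\,g(\kappa)N^\beta.\tag{5}$$

Let $H_0$ be the value of $H$ at the beginning of the stage, so that $|H_0|=n+j$. Let $p:=1/(qj)$, and let $R_0$ be the sample drawn in (a), before any reset. Note that $\kappa p\le2/q$.

*First, we estimate step (b).* Fix $x\in Q$. As $|I(x)|=n$, there is a set $Z\subset H_0\setminus I(x)$ with $|Z|=j$. For $i\in Z$, choose a stored vertex $u_i$ at which $i$ is active. Then $|H_0\setminus I(u_i)|=j$. The $j$ events

$$R_0\cap Z=\{i\}\quad\text{and}\quad R_0\subset I(u_i)\qquad(i\in Z)$$

are disjoint, and each has probability at least $p(1-p)^{2j}\ge p(1-2/q)\ge7p/8$. In each of them there is no reset, and $x\notin F(S\cup R)$. Consequently $N':=|Q\cap F(S\cup R)|$ satisfies

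$$\mathbb EN'\le\Big(1-\frac7{8q}\Big)N.$$

The set $H$ of the subcall is contained in that of the calling procedure. Hence at most $\tau(S\cup R,u,\kappa)$ pivots of (b) are counted. Moreover $V(S\cup R,u)\le N'$. By the induction hypothesis and Jensen's inequality, the expected number of counted pivots in (b) is at most

$$g(\kappa)\Big(1-\frac7{8q}\Big)^\beta N^\beta\le\Big(1-\frac7{q^2}\Big)g(\kappa)N^\beta.\tag{6}$$

*Second, we estimate step (c).* Define

$$U:=\{x\in Q:|H_0\cup I(x)|\le n+\kappa\}.$$

This set is determined before $R_0$ is drawn. It contains the vertices stored at the beginning of the stage, and every counted pivot ends in it. Also

$$|H_0\setminus I(x)|\le\kappa\qquad(x\in U).\tag{7}$$

Let $y$ be the lowest vertex of $U$, and put $Y:=H_0\setminus I(y)$. For $i\in Y$, let $y_i$ be the lowest vertex of $U$ at which $i$ is active. Write $Y=\{i_1,\dots,i_s\}$, where $s\le\kappa$ and

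$$f(y_{i_1})\ge f(y_{i_2})\ge\dots\ge f(y_{i_s}).$$

If step (c) is reached, then $w=o(F(S\cup R))$. We distinguish three cases.

*Case I* $R_0\cap Y=\emptyset$. Then $y\in F(S\cup R)$, so $w$ is not higher than $y$. No vertex lower than $w$ belongs to $U$, and no pivot of (c) is counted.

*Case II* For some $h$ we have $i_h\in R_0\subset I(y_{i_h})$. Then $w$ is not higher than $y_{i_h}$. Thus none of $i_1,\dots,i_h$ is active at a vertex of $U$ lower than $w$. As long as the pivots are counted, the set $H$ of the subcall $\mathrm{Solve}(S,w')$ omits these $h$ indices of $H_0$, so it has at most $n+\kappa-h$ elements. By induction, this subcall makes at most $g(\kappa-h)N^\beta$ counted pivots in expectation. For each $h$, this case has probability at most $p$.

*Case III* Neither of the above holds. Then $R_0$ contains some $i\in Y$ and a second index from $H_0\setminus I(y_i)$. By (7), this has probability at most $\kappa^2p^2\le4/q^2$. The subcall makes at most $g(\kappa)N^\beta$ counted pivots in expectation.

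By (4),

$$p\sum_{h=1}^{\kappa}g(\kappa-h)\le p\,\frac{\kappa}{q+1}\,g(\kappa)\le\frac2{q^2}\,g(\kappa).$$

Including the pivot from $w$ to $w'$, step (c) therefore contributes at most $1+6q^{-2}g(\kappa)N^\beta$. Together with (6), this proves (5).

*Finally, we add up the stages.* Let $2^l\le k<2^{l+1}$. Only the initial pivot and the stages $1,2,\dots,2^l$ contribute to $\tau(S,v,k)$. For stage $2^l$ we use (5) with $\kappa=k$. For stage $2^h$ with $h<l$, we use (5) with $\kappa=2^{h+1}-1$ and add the pivot that ends the stage. Such a stage contributes at most $2+L^{h+1}k^qN^\beta$. The total is at most

$$2(l+1)+\sum_{h=0}^{l-1}L^{h+1}k^qN^\beta+(1-q^{-2})g(k)N^\beta.$$

Since $l+1\le L^l$ and $\sum_{h<l}L^{h+1}\le2L^l$, the first two terms add up to at most $4L^lk^qN^\beta=q^{-2}g(k)N^\beta$. The induction is complete. □

**Theorem 1** *Let* (1) *be nondegenerate, with $V$ vertices, and let the objective be bounded below on $A$. For every vertex $v$ and every integer $q\ge16$, the call $\mathrm{Solve}(\emptyset,v)$ returns an optimal vertex with probability one, after an expected number of at most*

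$$4q^2\,(m-n)^{2q}\,V^{8/q}$$

*pivots.*

*Proof* We always have $|H|\le m=n+r$, so the total number of pivots is $\tau(\emptyset,v,r)$. Since $\log_2L\le q$, we have $g(r)\le Lr^{q+\log_2L}\le4q^2r^{2q}$. Proposition 1 gives the bound. In particular the number of pivots is almost surely finite. Each subcall is preceded by its own pivot, so the procedure terminates almost surely. □

**Corollary 1** *There is a randomized pivoting algorithm with the following property. Suppose that* (1) *is nondegenerate, that the objective is bounded below, and that $V\le m^\delta$ with $\delta\ge1$. Then, from any given vertex, the algorithm finds an optimal vertex in $m^{O(\sqrt\delta)}$ expected pivots, without knowing $\delta$. In particular, one may take $\delta=\max\{1,\dim A_p\}$.*

*Proof* For $q=16,17,\dots$, run $\mathrm{Solve}(\emptyset,v)$ with a limit of $m^{4q+5}$ pivots, until one run finishes. Let $q_0:=\max\{16,\lceil\sqrt{8\delta}\,\rceil\}$. For $q\ge q_0$ we have $4q^2\le m^q$ and $V^{8/q}\le m^q$, so the bound of Theorem 1 is at most $m^{4q}$. By Markov's inequality, such a run fails with probability at most $m^{-5}$. The expected total number of pivots is thus at most

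$$\sum_{q=16}^{q_0}m^{4q+5}+\sum_{s\ge1}m^{-5s}m^{4(q_0+s)+5}\le3m^{4q_0+5}.$$

The last assertion follows from (3). □

This proves (A). The choice $\delta=\max\{1,\log V/\log m\}$ gives (2).

*Remark 1* The same bounds hold for arithmetic operations, up to a factor polynomial in $m$. Indeed, at most one call begins between two consecutive pivots. The sets $H$ of the pending calls are nested, so a pivot updates only an innermost block of them, and each of these sets grows at most $r$ times.

*Remark 2* A degenerate system can be made nondegenerate by the usual lexicographic perturbation of the right-hand side. Theorem 1 and (2) then hold with $V$ replaced by the number of feasible bases. The perturbation can increase $\dim A_p$ [3, Section 4], so it does not extend (A) to degenerate systems. For the same reason we cannot use it in the next section.

## 4 An application to the diameter problem

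We now drop the nondegeneracy assumption. A vertex may then have many more than $n$ active constraints, and the count that led to (6) fails. We repair it by giving more weight to the vertices at which many constraints are inactive.

Fix an integer $q\ge22$, and put

$$\beta:=q^2\,2^{13-q}\in(0,1).$$

For a set $U$ of vertices, a vertex $x\in U$ and a real number $t>0$, define

$$H(U):=\bigcup_{z\in U}I(z),\qquad\rho_U(x):=|H(U)\setminus I(x)|,\qquad\nu_U(t):=|\{z\in U:\rho_U(z)\ge t\}|,$$

$$\Phi(U):=\int_0^\infty qt^{q-1}\nu_U(t)^\beta\,dt.$$

If $x\in U'\subset U$, then

$$\rho_{U'}(x)=\rho_U(x)-|H(U)\setminus H(U')|.\tag{8}$$

In particular $\Phi(U')\le\Phi(U)$.

**Lemma 4** *Let $|U|\ge2$, and write $\rho=\rho_U$. There are an integer $j\ge1$, a number $M\ge1$ and nonnegative weights $\omega(x)$, $x\in U$, with the following properties, where the weight of a set is the sum of the weights of its elements.*

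(i) *Some $x_0\in U$ has $\rho(x_0)=j$.*

(ii) *The set $U_1:=\{x\in U:\rho(x)>2j\}$ satisfies $2^q\Phi(U_1)\le2M$.*

(iii) *If $U'\subset U$ and $|H(U)\setminus H(U')|\ge\alpha:=j/2-2j/q$, then $2^q\Phi(U')\le400qM$.*

(iv) *If $U'\subset U$, then $\Phi(U')\le\Phi(U)-\beta\,\omega(U\setminus U')$.*

(v) *The set $W:=\{x\in U:\rho(x)\ge j-j/q\}$ satisfies $\omega(W)\ge M/2$.*

*Proof* Write $\nu=\nu_U$. By Lemma 3(ii), $\nu(1)>0$. Choose a positive integer $j$ maximizing $j^{2q}\nu(j)^\beta$, and put $M:=j^q\nu(j)^\beta\ge1$. Maximality forces $\nu(j+1)<\nu(j)$, which is (i). Since $\nu(t)=\nu(\lceil t\rceil)$, it also gives

$$\nu(t)^\beta\le Mj^qt^{-2q}\qquad(t>0).\tag{9}$$

By (8), $\nu_{U_1}(t)\le\nu(\max\{t,2j\})$. Inserting (9), we find that the integrals over $(0,2j)$ and $(2j,\infty)$ are each at most $2^{-q}M$. This proves (ii).

In (iii), relation (8) gives $\nu_{U'}(t)\le\nu(t+\alpha)$. By (9) and Euler's beta integral,

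$$\Phi(U')\le Mj^q\int_0^\infty\frac{qt^{q-1}}{(t+\alpha)^{2q}}\,dt=M\Big(\frac j\alpha\Big)^q\binom{2q-1}{q}^{-1}.$$

Now $\binom{2q-1}q\ge4^q/(4q)$, and $(j/\alpha)^q=2^q(1-4/q)^{-q}\le(4/3)^{16}\,2^q<100\cdot2^q$. This proves (iii).

Define

$$\omega(x):=\int_0^{\rho(x)}qt^{q-1}\nu(t)^{\beta-1}\,dt.$$

Given $U'\subset U$, let $\mu(t)$ be the number of $x\in U\setminus U'$ with $\rho(x)\ge t$. Where $\nu(t)>0$, relation (8) and concavity yield

$$\nu_{U'}(t)^\beta\le(\nu(t)-\mu(t))^\beta\le\nu(t)^\beta-\beta\,\nu(t)^{\beta-1}\mu(t).$$

Integration gives (iv). Finally, for $t\ge j-j/q$, all vertices counted by $\nu(t)$ belong to $W$. Hence

$$\omega(W)\ge\int_{j-j/q}^{j}qt^{q-1}\nu(t)^\beta\,dt\ge\big(1-(1-1/q)^q\big)M\ge M/2.\qquad\square$$

A *$U$-exit in* a face $G$ is a descending path in $G$, possibly of length zero, that ends at $o(G)$ or at a vertex outside $U$. Let $\lambda(U)$ be the least integer such that, for every face $G$ and every vertex $v$ of $G$, there is a $U$-exit in $G$ from $v$ of length at most $\lambda(U)$.

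**Proposition 2** *Every set $U$ of vertices satisfies $\lambda(U)\le1+2^q\Phi(U)$.*

*Proof* We use induction on $|U|$. If $|U|\le1$, then $\lambda(U)\le1$. Let $|U|\ge2$, and fix a face $G$ and a vertex $v$ of $G$. If $U\not\subset G$, it suffices to apply the induction hypothesis to $U\cap G$. So assume that $U\subset G$. We write $H:=H(U)$ and use the notation of Lemma 4.

We build a path in five parts, stopping as soon as it is a $U$-exit in $G$.

*Part 1.* Follow a shortest $U_1$-exit in $G$ from $v$. Unless we are finished, it ends at a vertex $u\in U\setminus U_1$. Let $y$ be the lowest vertex of $U\setminus U_1$, and put

$$S:=I(u)\cap I(y)\cap I(x_0),\qquad G':=F(S),\qquad K:=H\setminus S.$$

Then $u,y,x_0\in G'\subset G$. Since $\rho(u),\rho(y)\le2j$ and $\rho(x_0)=j$,

$$j\le|K|\le5j.\tag{10}$$

Parts 2–4 will form a $U$-exit in $G'$ from $u$.

*Part 2.* List the vertices that can be reached from $u$ by descending paths in $G'$ as $z_0=u,z_1,\dots$, in nondecreasing order of the length of a shortest such path. Let $s$ be the first index such that

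$$z_s\notin U,\quad\text{or}\quad z_s=o(G'),\quad\text{or}\quad|H\setminus H(\{z_0,\dots,z_s\})|<j/2.$$

The possibly empty set $U_2:=\{z_0,\dots,z_{s-1}\}$ is contained in $U$, does not contain $o(G')$, and satisfies

$$|H\setminus H(U_2)|\ge j/2\ge\alpha.\tag{11}$$

A $U_2$-exit in $G'$ from $u$ must end outside $U_2$. Hence each of $z_0,\dots,z_s$ can be reached from $u$ in at most $\lambda(U_2)$ steps. If $z_s\notin U$ or $z_s=o(G')$, go to $z_s$ and omit Parts 3 and 4.

Otherwise let $T:=K\cap H(\{z_0,\dots,z_s\})$, so that $|K\setminus T|<j/2$. For $i\in T$, put

$$G_i:=F(S\cup\{i\}),\qquad U^i:=U\cap G_i.$$

Each $x\in W$ lies outside $U^i$ for at least $j/2-j/q$ indices $i\in T$. Indeed, if $x\in G'$, then $H\setminus I(x)$ is a subset of $K$ with at least $j-j/q$ elements. If $x\notin G'$, then $x$ lies outside every $U^i$, and $|T|\ge j/2$ by (10). Therefore

$$\sum_{i\in T}\omega(W\setminus U^i)\ge(j/2-j/q)\,\omega(W).$$

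Call $i\in T$ *light* if $\omega(W\setminus U^i)\ge\omega(W)/(5q)$. By (10), the other indices contribute at most $(j/q)\,\omega(W)$ to the sum. Each light index contributes at most $\omega(W)$, so there are at least $\alpha>0$ light indices.

Choose a light index $i$ for which $w:=o(G_i)$ is lowest. By Lemma 4(iv) and (v),

$$2^q\Phi(U^i)\le2^q\Phi(U)-\frac{2^q\beta M}{10q}\le2^q\Phi(U)-819qM.\tag{12}$$

One of $z_0,\dots,z_s$ lies in $G_i$. Part 2 goes from $u$ to that vertex.

*Part 3.* Follow a shortest $U^i$-exit in $G_i$. It ends outside $U$ or at $w$.

*Part 4.* Let $U_3$ be the set of vertices of $U\cap G'$ that are lower than $w$. By the choice of $i$, no light index is active at a vertex of $U_3$. Thus

$$|H\setminus H(U_3)|\ge\alpha.\tag{13}$$

If $w\ne o(G')$, take one descending edge in $G'$ and then a shortest $U_3$-exit in $G'$. The path now ends outside $U$ or at $o(G')$.

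*Part 5.* Since $o(G')$ is not higher than $y$, every vertex of $U$ lower than $o(G')$ belongs to $U_1$. If we are not yet finished, take one descending edge in $G$ and then a shortest $U_1$-exit in $G$. This completes a $U$-exit in $G$.

The length of the path is at most

$$2\lambda(U_1)+\lambda(U_2)+\lambda(U^i)+\lambda(U_3)+2.$$

The sets $U_1$, $U_2$, $U^i$ and $U_3$ are proper subsets of $U$, by Lemma 4(i), (11), (12) and (13) respectively. Apply the induction hypothesis to them, and then Lemma 4(ii), (iii) and (11)–(13). The length is at most

$$7+4M+800qM+2^q\Phi(U)-819qM\le1+2^q\Phi(U),$$

because $M\ge1$. □

**Theorem 2** *Let $A$ be given by* (1), *degenerate or not, with $V$ vertices, and let the objective be bounded below on $A$. For every integer $q\ge22$, each vertex is joined to an optimal vertex by an edge path on which the objective is nonincreasing and whose length is at most*

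$$1+\big(2(m-n)\big)^q\,V^{q^22^{13-q}}.$$

*Proof* Let $U$ be the set of all vertices. A $U$-exit in $A$ ends at $o(A)$. Since $\rho_U\le r$, we have $\Phi(U)\le r^qV^\beta$, and Proposition 2 applies. □

**Corollary 2** *If $V\le m^\delta$ with $\delta\ge1$, then the paths in Theorem 2 can be chosen of length at most*

$$m^{\log_2\delta+O(\log\log(\delta+3))},$$

*and the same bound holds for the diameter of the graph of $A$. In particular, one may take $\delta=\max\{1,\dim A_p\}$.*

*Proof* We may assume that $\delta\le m$, since $V\le m^n$. Let $q$ be the least integer with $q\ge22$ and $2^q\ge2^{13}q^2\delta$. Then $q=\log_2\delta+O(\log\log(\delta+3))$, $2^q=m^{O(1)}$ and $V^\beta\le m$. This gives the bound on paths. The bound on the diameter follows because each vertex is the unique minimizer of some linear function on $A$. The last assertion follows from (3). □

This proves (B).

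*Remark 3* Corollary 2 restricts possible counterexamples to the polynomial Hirsch conjecture. Suppose that a polyhedron given by $m$ inequalities has diameter at least $m^k$, where $k\ge2$. Counting the vertices on a path shows only that $V\ge m^k$, and hence that $\dim A_p\ge k$. By Corollary 2, both $\log V/\log m$ and $\dim A_p$ are in fact at least $2^k/k^{O(1)}$.

*Remark 4* The proofs of Theorems 1 and 2 use the objective only through Lemma 3(i). They remain valid for every linear ordering of the vertices in which each face has a unique local minimum, that is, for the abstract objective functions of [8].

Two questions remain open to us. The procedure of Section 3 returns to stored vertices, and we do not know whether a rule that follows a single descending path can achieve (2). It would also be interesting to know whether nondegenerate linear programs can be solved with $C(d)\,m^{O(1)}$ pivots, where $C(d)$ depends only on $d=\dim A_p$. Such a result would presumably have to use more of the geometry of $A_p$ than the number of its vertices.
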